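\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sd}{sd}

\title{Convex Risk Measures as Utility Indifference Prices\\ for Incomplete Preferences: A Converse and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
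\maketitle

\begin{abstract}
Rudloff and Ulus showed that the set-valued indifference buy price of an incomplete preference is, up to sign, a convex risk measure. We prove a converse. We work with real-valued utility functions, finite polyhedral markets, and claims that depend on a factor with finitely many values; the market may have more states than the factor. With $d\geq2$ currencies, every normalized, strictly monotone set-valued convex risk measure agrees exactly, on any prescribed bounded set of positions, with the negative of the buy price of an investor who has two priors and one utility function. With one currency the same holds, in a frictionless market, if the bid-ask spread of every non-constant claim is of first order in the volume. Four lower bounds delimit these results. For $d=1$ the condition on the spread cannot simply be dropped, because the claims with zero spread always form a polyhedron. A complete preference does not suffice. No finite number of priors and utility functions removes the restriction to bounded sets. Finally, the priors cannot all have full support if the market is free of arbitrage and the utility functions are bounded above and tend to $-\infty$ under losses in any currency.

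\medskip\noindent
{\bf Keywords:} indifference price bounds, incomplete preferences, set-valued risk measures, lifts of convex cones.

\medskip\noindent
{\bf JEL Classification:} D81, C61, G13
\end{abstract}

\section{Introduction}

The indifference buy price of a claim is the most that an investor can pay for it without lowering the utility she can reach by trading. An investor with several priors or several utility functions, as in \cite{Bewley,GK}, has a whole frontier of attainable utility vectors. Rudloff and Ulus \cite{RU} let her accept a price if every utility vector that is attainable without the claim remains attainable after the purchase. In a market with $d$ currencies, the accepted prices form a set $P^b(C)\subseteq\R^d$. Their structural results say that this set is closed and convex, that it is monotone and concave in the claim $C$, and that its intersection with the set of sell prices has no interior. In other words, $-P^b$ is a normalized set-valued convex risk measure in the sense of \cite{HH}.

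One would expect much more to be true. A general convex risk measure is described by infinitely many pricing measures and a penalty function \cite{FS}. The model of \cite{RU} has only finitely many priors, and each of its criteria is additive across states. We ask how far the list of properties in \cite{RU} can be extended.

We fix a factor with $n$ values and consider the claims that depend on it. We call the negative of a normalized convex risk measure on these claims a \emph{valuation}. We then look for a finite polyhedral market, possibly with additional states, and real-valued utility functions that produce a given valuation. The main results are two constructions.
\begin{itemize}
\item If $d\geq2$, every strictly monotone valuation coincides, on any prescribed bounded set, with the buy price of an investor with two priors and one utility function. The market has $4nd$ states (Theorem~\ref{thm:multi}).
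\item If $d=1$, the same holds in a frictionless one-period market for every strictly monotone valuation with a first-order bid-ask spread (Theorem~\ref{thm:one}).
\end{itemize}
Both representations are exact. So for $d\geq2$, on bounded sets and up to strict monotonicity, nothing can be added to the properties in \cite{RU}, even for the smallest incomplete preferences.

Outside this range, buy prices do have further structure. For $d=1$, the claims with zero spread form a polyhedron (Proposition~\ref{prop:poly}). For a complete preference, the behavior at small volumes is described by a product of low-dimensional cones, and so is the behavior at large volumes for any finite number of criteria (Proposition~\ref{prop:elem}). Priors with full support, under standard conditions on the market and the utility functions, give too few price functions (Proposition~\ref{prop:entropy}). In particular, with $q$ denoting the number of criteria, all strictly monotone valuations occur on all bounded sets if and only if $d\geq2$ and $q\geq2$ (Corollary~\ref{cor:threshold}).

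The passage from indifference prices to convex risk measures is classical for complete preferences, see \cite{BEK}. The closest converse known to us is due to Arai and Fukasawa \cite[Theorem 3.4]{AF}, see also \cite{Arai}. They show that every scalar convex risk measure with the Fatou property that respects the no-arbitrage bounds is a \emph{risk} indifference price. The criterion in their theorem may be any convex risk measure, and the given one serves the purpose. Here the criteria must be expected utilities, and there are only two. We are not aware of an earlier converse of this kind, for scalar or for set-valued prices.

Our constructions are in the spirit of Kolmogorov's superposition theorem \cite{Kol}, since a function of $d$ variables has to encode a convex set of dimension $nd$, but they do not use it. Two of the lower bounds rest on the obstruction to conic lifts developed by Fawzi \cite{Fawzi}, Averkov \cite{Averkov} and Saunderson \cite{Saunderson}. Another compares metric entropies, an idea that goes back to Vitushkin \cite{Vit}, and uses a theorem of Bronshtein \cite{Bron}.

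Section~\ref{sect:prelim} fixes the setting. The representation theorems are stated in Section~\ref{sect:repr}, and the additional properties of buy prices in Section~\ref{sect:limits}. Section~\ref{sect:examples} gives explicit valuations that separate the cases. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sect:prelim}

We write $e$ for a vector of ones, $e_j$ for the unit vectors and $|\cdot|$ for the Euclidean norm. Inequalities between vectors are componentwise. For $A\subseteq\R^N$, let $A^+:=\{z\mid z\cdot C\geq0\text{ for all }C\in A\}$. We also put
\[
B_R:=[-R,R]^N,\qquad \Delta_\delta:=\{z\in\R^N\mid z\geq\delta e,\ z\cdot e=1\}.
\]

\subsection{Buy Prices in Finite Markets}

Fix $n,d\geq1$ and let $N:=nd$. A \emph{claim} is a vector $C\in\R^N$. It pays $C_i\in\R^d$ when the factor takes the value $i\in\{1,\dots,n\}$. A vector $p\in\R^d$ is identified with the constant claim.

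\begin{definition}\label{defn:model}
A \emph{model} $\M$ consists of the following.
\begin{enumerate}[a.]
\item A finite set $\Omega$ and a surjective map $\Omega\to\{1,\dots,n\}$, the factor. Through this map, claims are random vectors on $\Omega$.
\item A polyhedral convex cone $\K\subseteq(\R^d)^\Omega$ that contains all non-positive random vectors. The wealth attainable from $x\in\R^d$ is $\mathcal{A}(x)=x+\K$.
\item Criteria $(Q^m,u^m)$, $m=1,\dots,q$. Here $Q^m$ is a probability measure on $\Omega$, and $u^m:\R^d\to\R$ is concave and non-decreasing, with $u^m(x)<u^m(y)$ whenever $y-x\in\Int\R^d_+$.
\end{enumerate}
The market is \emph{free of arbitrage} if $0$ is the only non-negative element of $\K$.
\end{definition}

Every such market satisfies \cite[Assumption 4.2]{RU}. The frictionless and the conical markets of \cite[Section 6]{RU} are both included. A preference with $r$ utility functions and $s$ priors has $q=rs$ criteria. We take the initial endowment to be $0$, which amounts to shifting the utility functions. Let $U(Y):=(\E_{Q^m}u^m(Y))_{m\leq q}$ and
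\[
V(C):=\cl\bigcup_{X\in\K}\big(U(C+X)-\R^q_+\big),\qquad A_\M:=\{C\in\R^N\mid V(C)\supseteq V(0)\}.
\]
The set-valued buy and sell prices of \cite{RU} are
\[
P^b(C)=\{p\in\R^d\mid C-p\in A_\M\},\qquad P^s(C)=-P^b(-C).
\]

For $w\in\R^q_+$, let $v_w(C):=\sup_{X\in\K}w\cdot U(C+X)$. The sets $V(C)$ are closed convex lower sets, so comparing support functions gives
\begin{equation}\label{eq:scalar}
A_\M=\{C\mid v_w(C)\geq v_w(0)\text{ for all }w\in\R^q_+\}.
\end{equation}
Define
\[
\phi_{w,\omega}(z):=\sup_{x\in\R^d}\Big(\sum_m w_mQ^m(\omega)u^m(x)-z\cdot x\Big),\qquad
\Phi_w(Z):=\sum_\omega\phi_{w,\omega}(Z(\omega)).
\]
Let $\langle Z,X\rangle:=\sum_\omega Z(\omega)\cdot X(\omega)$, let $\K^\circ$ be the polar cone of $\K$, and put $\D_w:=\K^\circ\cap\dom\Phi_w$. Since the utility functions are finite, Fenchel duality \cite[Theorem 31.1]{Rock} gives
\begin{equation}\label{eq:dual}
v_w(C)=\min_{Z\in\D_w}\big(\langle Z,C\rangle+\Phi_w(Z)\big),
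\end{equation}
with $v_w\equiv+\infty$ if $\D_w=\emptyset$.

\subsection{Valuations}

\begin{definition}\label{defn:val}
A \emph{valuation} is a map $P$ from claims to subsets of $\R^d$ such that, for all claims $C,C'$, all $x\in\R^d$ and all $\lambda\in[0,1]$:
\begin{enumerate}[({V}1)]
\item $P(C)$ is closed;
\item $C\leq C'$ implies $P(C)\subseteq P(C')$;
\item $\lambda P(C)+(1-\lambda)P(C')\subseteq P(\lambda C+(1-\lambda)C')$;
\item $P(C+x)=P(C)+x$;
\item $0\in\bd P(0)$.
\end{enumerate}
\end{definition}

Properties (V1)--(V3) are those of \cite[Propositions 4.7 and 4.9]{RU}, and (V4) holds for $P^b$ by definition. The normalization (V5) corresponds to the statement of \cite[Proposition 4.8]{RU} that buy and sell prices have no common interior point.

A valuation is determined by its \emph{acceptance set} $A:=\{C\mid0\in P(C)\}$, through $P(C)=\{p\mid C-p\in A\}$. This set is convex, $A+\R^N_+=A$, and $0\in\bd A$. It is also closed: if $C\in\cl A$, then $C+\eps e\in A$, that is, $-\eps e\in P(C)$, for every $\eps>0$. Conversely, every set with these four properties defines a valuation. We identify $P$ with $A$. For $d=1$ we have $P(C)=(-\infty,\pi(C)]$, where $-\pi$ is a convex risk measure with $\pi(0)=0$.

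\begin{definition}
A valuation $A$ is \emph{strictly monotone} if $A+(\R^N_+\setminus\{0\})\subseteq\Int A$. For $d=1$, it has a \emph{first-order spread} if $\Int A^+\neq\emptyset$. A model $\M$ \emph{represents $A$ on $B_R$} if $A_\M\cap B_R=A\cap B_R$.
\end{definition}

Representation on $B_R$ means that $p\in P^b(C)$ if and only if $p\in P(C)$, whenever $C-p\in B_R$. For $d=1$ it implies that the buy price equals $\pi(C)$, and the sell price equals $-\pi(-C)$, for all $C\in B_{R/3}$.

The superdifferential of $\pi$ at $0$ is $\{z\in A^+\mid z\cdot e=1\}$. A first-order spread therefore means that
\[
\lim_{t\downarrow0}\frac{-\pi(-tC)-\pi(tC)}{t}>0\quad\text{for every non-constant claim }C.
\]
Spreads of this order are a familiar effect of Knightian uncertainty \cite{Bewley,DW}.

\begin{lemma}\label{lem:halfspaces}
Let $A$ be strictly monotone and $R>0$. There are $\delta>0$, $z^0\in\Delta_\delta\cap A^+$ and pairs $(z^k,\alpha_k)\in\Delta_\delta\times[0,R]$, $k\geq1$, such that every $C\in A$ satisfies all of the inequalities
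\begin{equation}\label{eq:tests}
z^k\cdot C+\alpha_k\geq0,
\end{equation}
and every $C\in B_R\setminus A$ violates infinitely many of them.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of all $(z,\alpha)\in\Delta_0\times\R$ such that $z\cdot C+\alpha\geq0$ on $A$, with equality at some point of $A\cap B_R$. This set is compact, and $0\leq\alpha\leq R$ on it. By strict monotonicity no coordinate of $z$ vanishes, so $\mathcal H\subseteq\Delta_\delta\times[0,R]$ for some $\delta>0$. Since $0\in\bd A$, it contains a pair $(z^0,0)$.

If $C\in B_R\setminus A$, then the segment from $C$ to $Re\in\Int A$ meets $\bd A$. A supporting hyperplane at that point gives an element of $\mathcal H$ that $C$ violates. Let $(z^k,\alpha_k)$ run through a countable dense subset of $\mathcal H$, visiting each element infinitely often.
\end{proof}

\section{Valuations as Indifference Prices for Two Priors}\label{sect:repr}

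We start with several currencies. The proofs of both theorems are in Appendix~\ref{app:repr}.

\begin{theorem}\label{thm:multi}
Let $d\geq2$, let $A$ be a strictly monotone valuation, and let $R>0$. Then $A$ is represented on $B_R$ by a model with two priors and one utility function, which is bounded above. The market has one period and $4nd$ states, is free of arbitrage, and is frictionless apart from one short-sale constraint. The market and the priors depend on $A$ and $R$ only through the data $z^0$ and $\delta$ of Lemma~\ref{lem:halfspaces}.
\end{theorem}

Thus a single market and a single pair of priors produce, on $B_R$, all strictly monotone valuations with the same $z^0$ and $\delta$. Only the utility function changes. With one currency we need an additional hypothesis, and the size of the market depends on the valuation.

\begin{theorem}\label{thm:one}
Let $d=1$, let $A$ be a strictly monotone valuation with a first-order spread, and let $R>0$. Then $A$ is represented on $B_R$ by a model with two priors and one utility function, which is bounded above. The market is a finite frictionless one-period market that is free of arbitrage.
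\end{theorem}

The two proofs share one idea. To accept a claim, the investor must be able to match every efficient position that she could hold without it. With two criteria these positions form a curve. We make the curve unbounded and arrange that its $k$th stage tests the $k$th inequality in \eqref{eq:tests}. The difficulty is that one concave function must serve all states and all stages, and that the positions between two stages must not reject any claim in $A\cap B_R$.

For $d\geq2$, different states move out along different rays in $\R^d$, so the utility function can be shaped separately on each ray. For $d=1$, all states move along the same line and pass the same kinks. There the inequalities are encoded in the order in which the states reach those kinks.

\begin{remark}
Consider any statement about a bounded set of claims and prices, such as an inequality between the prices of finitely many claims. Suppose that it holds for all two-prior buy prices with given $n$ and $d\geq2$. By Theorem~\ref{thm:multi}, it then holds for every strictly monotone valuation. It is therefore a consequence of (V1)--(V5) and strict monotonicity.
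\end{remark}

\section{Further Properties of Indifference Prices}\label{sect:limits}

We now prove properties of buy prices that do not follow from (V1)--(V5). Each of them shows that one feature of the theorems above is needed.

\subsection{One Currency}

By \cite[Proposition 4.8]{RU}, the investor is truly indifferent at every price in $P^b(C)\cap P^s(C)$. For $d=1$, the set of claims that have such a price is of a special form.

\begin{proposition}\label{prop:poly}
In every model with $d=1$, the set $A_\M\cap(-A_\M)$ is a polyhedron. Hence so is
\[
\{C\mid P^b(C)\cap P^s(C)\neq\emptyset\}=\big(A_\M\cap(-A_\M)\big)+\R e.
\]
\end{proposition}

\begin{proof}
Only weights $w$ with $\D_w\neq\emptyset$ matter in \eqref{eq:scalar}. For such a weight, let $Z_w$ be a minimizer in \eqref{eq:dual} for the zero claim. Then $v_w(\pm C)\leq v_w(0)\pm\langle Z_w,C\rangle$. So both $v_w(C)$ and $v_w(-C)$ are at least $v_w(0)$ if and only if $\langle Z_w,C\rangle=0$ and $Z_w$ is also a minimizer for $C$ and for $-C$.

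The point $Z_w$ is a minimizer for $C$ if and only if
\begin{equation}\label{eq:direction}
\langle H,C\rangle+\Phi_w'(Z_w;H)\geq0
\end{equation}
for all feasible directions $H$ of $\D_w$ at $Z_w$. As $d=1$, the set $\dom\Phi_w$ is a product of intervals. The feasible directions within one orthant of $\R^\Omega$ therefore form a polyhedral cone: a tangent cone of $\K^\circ$, cut by sign and zero constraints on the coordinates. Only finitely many cones of this form exist. Let $\mathcal G$ be a finite set that contains generators for all of them. It does not depend on $w$.

On each such cone of feasible directions, $\Phi_w'(Z_w;H)$ is a sum of one-sided derivatives. Each term is less than $+\infty$ by feasibility, and the sum is non-negative by the choice of $Z_w$. So all terms are finite and the sum is linear in $H$ on the cone. It is thus enough to impose \eqref{eq:direction} for the feasible $H\in\mathcal G$.

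Intersecting over all $w$, we find that $A_\M\cap(-A_\M)$ is the intersection of a linear subspace with half-spaces whose normals lie in $\mathcal G\cup(-\mathcal G)$. Among parallel half-spaces, only the infimum of the bounds matters.
\end{proof}

\subsection{Small and Large Volumes}

The next definition is a form of the cone lifts of \cite{GPT}.

\begin{definition}
A convex cone is \emph{$m$-elementary} if it is a linear image of $L\cap(K_1\times\dots\times K_r)$, where $L$ is a linear subspace and each $K_l$ is a convex cone in a space of dimension at most $m$. The cones $K_l$ contain $0$ and need not be closed.
\end{definition}

Lines and half-lines may be used as factors. Hence the class is stable under linear images, linear preimages and intersections with polyhedral cones. The following fact is a standard use of facial reduction, compare \cite[Lemma 3.4]{Saunderson}.

\begin{lemma}\label{lem:dualcone}
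If $K$ is $m$-elementary, then so are $K^+$ and $\cl K$.
\end{lemma}

\begin{proof}
Take $y$ in the relative interior of $L\cap\prod_lK_l$. Let $F_l$ be the face of $K_l$ that has $y_l$ in its relative interior. Replacing each $K_l$ by $F_l$ does not change the intersection \cite[Theorems 18.1 and 18.2]{Rock}. Now $L$ meets the relative interior of the product, so $(L\cap\prod_lF_l)^+=L^\perp+\prod_lF_l^+$ by \cite[Corollary 16.4.2]{Rock}. The cone $K^+$ is a linear preimage of this cone, and $\cl K=K^{++}$.
\end{proof}

\begin{proposition}\label{prop:elem}
Let $\M$ be a model.
\begin{enumerate}
\item If $q=1$, the cone $\bigcup_{\lambda>0}\lambda A_\M$ is $(d+2)$-elementary.
\item For every $q$, the cone $\{C\mid tC\in A_\M\text{ for all }t\geq0\}$ is $(d+1)$-elementary.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Write $(Q,u)$ for the criterion and $v$ for its value function. We may assume that $v$ is finite, since otherwise $A_\M=\R^N$. Let
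\[
K_\omega:=\{\lambda(1,x,r)\mid\lambda\geq0,\ r\leq Q(\omega)u(x)\}\subseteq\R^{d+2}.
\]
Let $H$ be the set of all $(\lambda,C,\sum_\omega r_\omega)$ such that, for some $X\in\K$, we have $(\lambda,C(\omega)+X(\omega),r_\omega)\in K_\omega$ for every $\omega$. Both $H$ and $\cl H$ are $(d+2)$-elementary. The slice of $\cl H$ at $\lambda=1$ is the hypograph of $v$.

Consider the $(d+2)$-elementary cone of all $C$ with $(\lambda,C,\lambda v(0))\in\cl H$ for some $\lambda\geq0$. Each $\lambda>0$ contributes exactly $\lambda A_\M$. The value $\lambda=0$ contributes a subset of $A_\M$, as one sees by adding $(1,0,v(0))\in\cl H$. This is the first assertion.

2. By \eqref{eq:dual}, we have $v_w(tC)\geq v_w(0)$ for all $t\geq0$ if and only if $\langle Z,C\rangle\geq0$ for all $Z\in\D_w$. So the cone in question is a linear preimage of $\D^+$, where $\D:=\bigcup_w\D_w$.

Let $\Sigma_m:=\{z\mid\sup_x(u^m(x)-z\cdot x)<\infty\}$. By \cite[Theorem 16.4]{Rock}, $\dom\phi_{w,\omega}=\sum_mw_mQ^m(\omega)\Sigma_m$. Thus $Z\in\D$ if and only if $Z\in\K^\circ$ and $Z(\omega)=\sum_mQ^m(\omega)Z_{m,\omega}$ for some
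\[
(w_m,Z_{m,\omega})\in\{\lambda(1,z)\mid\lambda\geq0,\ z\in\Sigma_m\}\subseteq\R^{d+1}.
\]
Hence $\D$ is $(d+1)$-elementary, and Lemma~\ref{lem:dualcone} applies.
\end{proof}

\subsection{Priors with Full Support}

The two priors in Theorems~\ref{thm:multi} and~\ref{thm:one} are not equivalent. This is what allows the efficient positions to be unbounded. Call a model \emph{regular} if the market is free of arbitrage, all priors have full support, and every utility function is bounded above and tends to $-\infty$ as $\min_jx_j\to-\infty$. The models constructed in Appendix~\ref{app:repr} meet all of these conditions except the one on supports. The next result, proved in Appendix~\ref{app:entropy}, shows that the exception cannot be avoided.

\begin{proposition}\label{prop:entropy}
Let $nd\geq d+3$. There is a strictly monotone valuation $A$, which is a cone with $\Int A^+\neq\emptyset$, such that no regular model represents $A$ on any $B_R$. The numbers of states and criteria are arbitrary here.
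\end{proposition}

\section{Special Cases and Examples}\label{sect:examples}

\begin{example}\label{ex:flat}
Let $N\geq3$. Write $\bar C$ and $\sd(C)$ for the mean and the standard deviation of the $N$ coordinates of $C$, and put
\[
A:=\big\{C\mid\bar C\geq\tfrac1N\max(\sd(C)-1,0)\big\}.
\]
This valuation ignores small risks and charges for large ones. It is strictly monotone, because $\sd(e_j)/N<1/N$. The set $A\cap(-A)=\{C\mid\bar C=0,\ \sd(C)\leq1\}$ is a Euclidean ball of dimension $N-1$ and radius $\sqrt N$.

By Proposition~\ref{prop:poly}, no model with $d=1$ represents $A$ on $B_R$ for $R\geq\sqrt N$. By Theorem~\ref{thm:multi}, two priors suffice if $d\geq2$. For instance, the same subset of $\R^4$ can be represented with two factor values and two currencies, but not with four factor values and one currency.
\end{example}

\begin{example}\label{ex:binomial}
Let $m:=d+2$, and let the factor take the values $0,\dots,2m$. Think of it as the number of defaults among $2m$ independent obligors whose common default probability $t$ is unknown. Put
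\[
z^t\cdot C:=\sum_{i=0}^{2m}\binom{2m}{i}t^i(1-t)^{2m-i}\,e\cdot C_i,\qquad
A:=\{C\mid z^t\cdot C\geq0\text{ for all }t\in[\tfrac13,\tfrac23]\}.
\]
This valuation is strictly monotone. Every polynomial in $t$ of degree at most $2m$ has the form $z^t\cdot C$. For $d=1$ the vectors $z^t$ span $\R^N$, so the spread is of first order. Hence, for every $d$ and $R$, two priors represent $A$ on $B_R$.

However, $A$ is not $m$-elementary. This is a case of the obstruction in \cite{Averkov} and \cite[Theorem 1.4]{Saunderson}. We give a short proof, which also covers cones that are not closed.

Suppose that $A$ is $m$-elementary. By Lemma~\ref{lem:dualcone}, $A^+$ is a linear image of some $L\cap\prod_lK_l$ with factors of dimension at most $m$. Choose a preimage $y^t$ of each $z^t$. Among the infinite sets $\Theta\subseteq[\frac13,\frac23]$, take one that minimizes $\sum_l\dim E_l$, where $E_l:=\operatorname{span}\{y^t_l\mid t\in\Theta\}$. By minimality, a proper subspace of $E_l$ contains $y^t_l$ for only finitely many $t\in\Theta$. So we can pick distinct $t_1,\dots,t_m\in\Theta$, one at a time, such that $y_l^{t_1},\dots,y_l^{t_m}$ span $E_l$ for every $l$.

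Let $t_0\in\Theta$ be a further point. For small $\eps>0$, each block of $\sum_{h=1}^my^{t_h}-\eps y^{t_0}$ is a positive combination of the $y_l^{t_h}$. Therefore $\sum_{h=1}^mz^{t_h}-\eps z^{t_0}\in A^+$. But this vector is negative on any claim $C\in A$ with $z^t\cdot C=\prod_{h=1}^m(t-t_h)^2$, a contradiction.

There are two consequences. If a model represents the cone $A$ on some $B_R$, then $\bigcup_{\lambda>0}\lambda A_\M=A$, because $A_\M$ is convex and contains $0$. By Proposition~\ref{prop:elem}-1., that model has $q\geq2$. By Proposition~\ref{prop:elem}-2., no model at all satisfies $A_\M=A$ on the whole of $\R^N$.
\end{example}

Theorem~\ref{thm:multi} and the two examples give the exact threshold.

\begin{corollary}\label{cor:threshold}
For $d,q\geq1$, the following are equivalent.
\begin{enumerate}[i.]
\item For all $n$ and $R$, every strictly monotone valuation is represented on $B_R$ by a model with at most $q$ criteria.
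\item $d\geq2$ and $q\geq2$.
\end{enumerate}
\end{corollary}

For $d=1$, we do not have a full description of the representable valuations whose spread is not of first order. We also do not know how far strict monotonicity can be weakened in the two theorems.

\appendix

\section{Appendix: Proofs of the Results of Section~\ref{sect:repr}}\label{app:repr}

In both proofs, $\delta$, $z^0$ and $(z^k,\alpha_k)$ are given by Lemma~\ref{lem:halfspaces}. The cone $\K$ consists of the random vectors dominated by one of the payoffs $X$ that we list. By monotonicity, only the listed payoffs need to be considered. Positive constant factors in the criteria do not affect $A_\M$ and are dropped.

\subsection{Proof of Theorem~\ref{thm:multi}}

We index the coordinates of $\R^N$ by pairs $a=(i,j)$ of a factor value and a currency. In a formula that involves $a$, the letters $i$ and $j$ denote its two components.

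\paragraph{Step 1: the market.}
Since $d\geq2$, we can choose pairwise distinct Euclidean unit vectors $s_a\in\Int\R^d_+$, with $s_a$ so close to $e_j$ that
\[
z^0_i=\sum_jp_{(i,j)}s_{(i,j)}\quad\text{for some numbers }p_a>0.
\]
Then $\sum_ap_a\,s_a\cdot C_i=z^0\cdot C$ for all $C$, and $\bar p:=\sum_ap_a\leq1$. Let $p_{\min}:=\min_ap_a$, and let $s_a^\perp$ be a unit vector orthogonal to $s_a$. Put $\mathcal S:=\{e_1,\dots,e_d\}\cup\{s_a\}_a$. Choose $\eta>0$ such that $s\cdot s'\leq1-2\eta$ for distinct $s,s'\in\mathcal S$, and $s_a\geq\eta e$ for all $a$. Define
\[
\sigma:=\frac{12}{\delta},\qquad\Gamma:=\frac{\sigma}{\delta},\qquad\Lambda:=\frac{d\sigma}{\eta p_{\min}}.
\]

The states are $(a,+)$, $(a,-)$, $(a,0)$ and $(a,*)$, each with factor value $i$. A portfolio is a vector $(\theta,t,D,y)\in\R\times\R\times\R^N\times\R^N$ with $\sum_ap_ay_a=0$ and $z^0\cdot D\geq0$. It pays
\begin{align*}
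X(a,\pm)&=-D_i-(\theta\pm2t)e_j,\\
X(a,0)&=-D_i-(\theta+y_a)s_a+\Lambda(D_a+t)s_a^\perp,\\
X(a,*)&=-D_i+\sigma\theta e.
\end{align*}
Suppose that $X\geq0$. The first line gives $0\leq z^0\cdot D\leq-\theta-2|t|$, and the third gives $z^0\cdot D\leq\sigma\theta$. Hence $\theta=t=0$, then $D=0$, and finally $y=0$. So there is no arbitrage.

For a random vector $Y$, let
\[
F_l(Y):=\sum_az^0_a\,u(Y(a,l))\quad(l=+,-,*),\qquad F_0(Y):=\sum_ap_a\,u(Y(a,0)).
\]
The two priors are those that give $U_1=F_++F_-+F_0+F_*$ and $U_2=F_*$.

\paragraph{Step 2: the utility function.}
Put
\[
\rho:=\frac{4\sigma R}{p_{\min}},\quad\rho':=2\Lambda\rho,\quad T:=\frac{8\rho'}{\eta},\quad\theta_k:=kT,\quad\lambda_k:=\Gamma^{k-1},\quad h^k_a:=\frac{\sigma z^k_a}{\Lambda p_a}\in(0,\eta].
\]
Let $f:\R\to\R$ be continuous with $f(0)=0$. Let it have slope $\lambda_k$ on $[-\theta_k,-\theta_{k-1}]$ for $k\geq1$, slope $1$ on $[0,\sigma T]$, and derivative $\frac12\exp(\sigma T-x)$ at $x>\sigma T$. This function is concave, strictly increasing and bounded above. Its superdifferential at $-\theta_k$ is $[\lambda_k,\Gamma\lambda_k]$. For $k\geq1$, define the affine functions
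\begin{align*}
g_{k,a}(x)&:=s_a\cdot x+\theta_k+h^k_a\,s_a^\perp\cdot x+\sigma\alpha_k/\bar p,\\
\ell_{k,a}(x)&:=f(-\theta_k)+\lambda_k(s_a\cdot x+\rho+\theta_k)+\lambda_kg_{k,a}(x),
\end{align*}
and let
\[
u(x):=\min\Big\{\min_jf(x_j),\ \min_af(s_a\cdot x+\rho),\ \inf_{k,a}\ell_{k,a}(x)\Big\}.
\]
The vector $\tilde s_{k,a}:=s_a+\frac12h^k_as_a^\perp$ has positive coordinates, lies within $\eta/2$ of $s_a$, and has norm in $[1,2]$. We have
\begin{equation}\label{eq:wall}
\ell_{k,a}(x)\geq f(-\theta_k)+2\lambda_k(\tilde s_{k,a}\cdot x+\theta_k)\geq f(\tilde s_{k,a}\cdot x).
\end{equation}
The middle term is at least $\lambda_k(\theta_k-4|x|)$, which tends to infinity with $k$. So the infimum is attained, and $u$ is a utility function as in Definition~\ref{defn:model}. It is bounded above. Moreover, $u(ce)=f(c)$ for $c\geq0$, by \eqref{eq:wall}.

We claim that, for $k\geq1$ and $s\in\mathcal S$,
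\begin{equation}\label{eq:local}
|x+\theta_ks|\leq\rho'\quad\Longrightarrow\quad
u(x)=\begin{cases}f(x_j)&\text{if }s=e_j,\\ \min\{f(s_a\cdot x+\rho),\ \ell_{k,a}(x)\}&\text{if }s=s_a.\end{cases}
\end{equation}
Consider first a term in the definition of $u$ that belongs to a direction $s'\neq s$. By \eqref{eq:wall}, it is at least $f(s''\cdot x)$ for some $s''$ with $|s''-s'|\leq\eta/2$. Since
\[
s''\cdot x\geq-(1-\eta)\theta_k-2\rho'\geq-\theta_k+6\rho'\geq s\cdot x+\rho,
\]
this term can be omitted.

Next let $s=s_a$ and $m\neq k$. The number $\xi:=s_a\cdot x+\theta_m$ satisfies $|\xi|\geq7\rho'$, and $|s_a^\perp\cdot x|\leq\rho'$. Hence
\[
\ell_{m,a}(x)\geq f(-\theta_m)+\lambda_m(2\xi-\rho').
\]
By concavity, $f(s_a\cdot x+\rho)\leq f(-\theta_m)+c\lambda_m(\xi+\rho)$ for $c=1$ and for $c=3$. Using $c=1$ if $\xi>0$ and $c=3$ if $\xi<0$, we get $\ell_{m,a}(x)\geq f(s_a\cdot x+\rho)$. This proves \eqref{eq:local}.

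\paragraph{Step 3: an upper bound without the claim.}
We have $u(x)\leq f(x_j)$ and $u(x)\leq f(s_a\cdot x+\rho)$. Together with $z^0\cdot D\geq0$ and Jensen's inequality, these bounds give, for every portfolio,
\[
(F_++F_-)(X)\leq2f(-\theta),\qquad F_0(X)\leq\bar pf(\rho-\theta),\qquad F_*(X)\leq f(\sigma\theta).
\]
Thus
\[
U(X)\leq\Psi(\theta):=\big(2f(-\theta)+\bar pf(\rho-\theta)+f(\sigma\theta),\ f(\sigma\theta)\big).
\]
The first coordinate of $\Psi$ is concave, with left derivative $\sigma-2-\bar p>0$ at $\theta_1$. So $\Psi(\theta)\leq\Psi(\theta_1)$ for $\theta\leq\theta_1$. It follows that $C\in A_\M$ as soon as $\Psi(\theta)\in V(C)$ for all $\theta\geq\theta_1$.

\paragraph{Step 4: claims in $A\cap B_R$ are accepted.}
Let $C\in A\cap B_R$. Since $z^0\cdot C\geq0$, we may take $D=C$. For each $k\geq1$ we use two portfolios. Both leave the wealth $C+X$ within $\rho'$ of $-\theta_ke_j$ in the states $(a,\pm)$, and within $\rho'$ of $-\theta_ks_a$ in the state $(a,0)$. So \eqref{eq:local} applies. The wealth in $(a,*)$ is $\sigma\theta e$, which gives $F_*=f(\sigma\theta)$.

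The first portfolio has $\theta=\theta_k$, $t=0$ and
\[
y_a=\sigma z^k_aC_a/p_a-\sigma z^k\cdot C/\bar p.
\]
Then $\sum_ap_ay_a=0$ and $|y_a|\leq\rho/2$. At the wealth $x$ in the state $(a,0)$,
\[
f(s_a\cdot x+\rho)=f(-\theta_k)+\lambda_k(\rho-y_a),\qquad g_{k,a}(x)=\sigma(z^k\cdot C+\alpha_k)/\bar p\geq0.
\]
Hence $F_0=\bar pf(\rho-\theta_k)$. Also $F_\pm=f(-\theta_k)$.

The second portfolio has $\theta=\theta_k+\rho$, $t=\rho/2$ and $y=0$. At the wealth $x$ in the state $(a,0)$ we have $s_a\cdot x+\rho=-\theta_k$ and
\[
g_{k,a}(x)\geq-\rho+\sigma z^k_a(C_a+\rho/2)/p_a\geq-\rho+\sigma\delta\rho/4\geq0.
\]
Hence $F_0=\bar pf(-\theta_k)$. Also $F_++F_-=f(-\theta_k-2\rho)+f(-\theta_k)=2f(-\theta_k-\rho)$.

In both cases $F_++F_-+F_0=2f(-\theta)+\bar pf(\rho-\theta)$. The right-hand side is affine in $\theta$ between consecutive points of $\theta_1<\theta_1+\rho<\theta_2<\theta_2+\rho<\dots$. For any $\theta\geq\theta_1$, take the corresponding convex combination of the two neighboring portfolios. By concavity, it gives $F_++F_-+F_0\geq2f(-\theta)+\bar pf(\rho-\theta)$. It also gives $F_*=f(\sigma\theta)$.

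So $\Psi(\theta)\in V(C)$, and $C\in A_\M$. The case $C=0$ shows that $\Psi(\theta_k)\in V(0)$.

\paragraph{Step 5: claims in $B_R\setminus A$ are rejected.}
Suppose that $z^k\cdot C+\alpha_k<0$. We construct a weight that separates $\Psi(\theta_k)$ from $V(C)$. Define $r\in\R^N$ by $r_i:=\sum_jp_{(i,j)}h^k_{(i,j)}s_{(i,j)}^\perp$. Then $\sum_a|r_a|\leq\sqrt d\,\sigma/\Lambda\leq1$. Put
\[
\gamma:=\frac{\sigma-2-e\cdot r+2\bar p}{\sigma+1},\qquad
\beta:=\sigma z^k-(2+\gamma)z^0-r,\qquad
\beta^\pm:=\frac12\Big(1\pm\frac{\sigma}{2\,e\cdot\beta}\Big)\beta.
\]
As $\sigma\geq12$ and $\sigma\delta=12$, we have $\gamma\in[\frac12,1]$, $\beta_a\geq8$ and $e\cdot\beta\in[\sigma-4,\sigma]$. Hence $\beta^\pm_a\in[1,\sigma]$, and $\lambda_k\beta^\pm_a/z^0_a$ is a supergradient of $f$ at $-\theta_k$. Furthermore,
\[
\beta^++\beta^-=\beta,\qquad e\cdot(\beta^+-\beta^-)=\sigma/2,\qquad e\cdot\beta+2\bar p=\sigma\gamma.
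\]
Let $\mu\in(0,\frac12]$ be the right derivative of $f$ at $\sigma\theta_k$, and let $\kappa:=\lambda_k\gamma/\mu\geq1$.

Take any portfolio, and write $G:=C-D$ and $\tau:=\theta-\theta_k$. We use $u\leq\ell_{k,a}$ in the state $(a,0)$. In the other states we use $u(x)\leq f(x_j)$ and the supergradients just found. At $C+X$ this gives
\begin{align*}
F_++F_-&\leq2f(-\theta_k)+\lambda_k\big[\beta\cdot G-(e\cdot\beta)\tau-\sigma t\big],\\
F_0&\leq\bar pf(\rho-\theta_k)+\lambda_k\big[(2z^0+r)\cdot G-2\bar p\tau+\sigma z^k\cdot D+\sigma t+\sigma\alpha_k\big],\\
\kappa F_*&\leq\kappa f(\sigma\theta_k)+\lambda_k\big[\gamma z^0\cdot G+\sigma\gamma\tau\big].
\end{align*}
In the sum, $t$ and $\tau$ cancel, and the coefficient of $G$ inside the brackets is $\sigma z^k$. With $w:=(1,\kappa-1)\in\R^2_+$ we obtain
\[
w\cdot U(C+X)\leq w\cdot\Psi(\theta_k)+\lambda_k\sigma(z^k\cdot C+\alpha_k).
\]
The last term is negative and does not depend on $X$. Hence $\Psi(\theta_k)\notin V(C)$, and $C\notin A_\M$. \qed

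\subsection{Proof of Theorem~\ref{thm:one}}

\paragraph{Step 1: finitely many pricing vectors.}
By strict monotonicity, the non-zero elements of $A^+$ have positive coordinates. Since $\Int A^+\neq\emptyset$, we can choose a basis $\zeta^1,\dots,\zeta^n$ of $\R^n$ in $A^+$ with $2\sum_r\zeta^r\leq\delta e$. The open sets
\[
\mu+\Big\{\sum_rh_r\zeta^r\ \Big|\ \tfrac54<h_r<\tfrac74\Big\},\qquad\mu\in\Int\R^n_+,
\]
cover $\Delta_\delta$. Let $\mu^1,\dots,\mu^L$ give a finite subcover. Put $J:=L+n\geq2$ and $\mu^{L+r}:=\zeta^r$. Let $\bar\mu$ be so large a multiple of an interior point of $A^+$ that
\begin{equation}\label{eq:guard}
\bar\mu\cdot C\geq2\sum_{v=1}^L|\mu^v\cdot C|\quad\text{for all }C\in A,
\end{equation}
and put $\mu^0:=\mu^{2J}:=\bar\mu$. We call the indices $b\in\{0,\dots,J\}\cup\{2J\}$ \emph{blocks}. The blocks $1,\dots,L$ will serve to reject claims. Blocks $0$ and $2J$ will outweigh them except at prescribed moments.

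Choose $\Gamma\geq2$ and put $\gamma:=1-1/\Gamma$. If $\Gamma$ is large enough, the covering shows that for every $k\geq1$ there are $v_k\in\{1,\dots,L\}$ and $h^k\in[1,2]^n$ with
\begin{equation}\label{eq:split}
z^k=\gamma\mu^{v_k}+y^k,\qquad y^k:=\sum_{r=1}^nh^k_r\mu^{L+r}+\frac1\Gamma\Big(2\bar\mu+\sum_{v=1}^L\mu^v\Big).
\end{equation}
By \eqref{eq:guard}, $y^k\in A^+$.

\paragraph{Step 2: the market.}
For $\beta\geq2^{2J}$, define
\[
\ell^b:=\Big(1+\frac{2^b}{\beta}\Big)\frac{\mu^b}{e\cdot\mu^b},\qquad\nu^b:=\ell^b-\frac{2^b}{\beta}e_1.
\]
Fix $\beta$ so large that every $\nu^b$ is a strictly positive probability vector. Write $\mu^b=c_b\ell^b$. Since $1\leq e\cdot\ell^b\leq2$, inequality \eqref{eq:guard} with $C=e$ gives $c_{2J}\geq c_v$ for $1\leq v\leq L$.

The states are the pairs $(b,i)$, with factor value $i$, and one more state $*$ with factor value $1$. The payoffs form the linear space of all $X$ with
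\[
X(b,i)=Y^b_i-2^b\theta,\qquad X(*)=\beta\theta,\qquad\text{where }\theta\in\R\text{ and }\nu^b\cdot Y^b=0.
\]
If $X\geq0$, then $\theta\geq0$ and $\sum_i\nu^b_iX(b,i)=-2^b\theta\geq0$, so $X=0$. Thus there is no arbitrage.

The first prior gives $(b,i)$ a probability proportional to $c_b\Gamma^{-b}\nu^b_i$, and gives $*$ probability zero. The second is the point mass at $*$. The utility function is $u(x):=\int_{-x}^0g$, where $g$ is a positive non-decreasing function that we define in Step 3.

Fix $\theta$. By Jensen's inequality, the largest value of $U_1(C+X)$ is $\sum_bc_b\Gamma^{-b}u(\nu^b\cdot C-2^b\theta)$. This is continuous and decreasing in $\theta$, while $U_2=u(C_1+\beta\theta)$ is continuous and strictly increasing. So the point of $V(0)$ with parameter $\theta$ lies in $V(C)$ if and only if it is dominated by the point of $V(C)$ with parameter $\theta-C_1/\beta$. Therefore $C\in A_\M$ if and only if
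\begin{equation}\label{eq:S}
S(C,\theta):=\sum_bc_b\Gamma^{-b}\int_{2^b\theta-\ell^b\cdot C}^{2^b\theta}g(x)\,dx\geq0\quad\text{for all }\theta\in\R.
\end{equation}

\paragraph{Step 3: the utility function.}
Let $\eps_k:=\alpha_k/(\gamma c_{v_k})$. Choose $\rho\geq2R$ with $\eps_k\leq\rho$ for all $k$, and put $T:=2^{11}\rho$. Let $j_k:=2J(k-1)$. We call $\{j_k+1,\dots,j_k+2J\}$ the $k$th \emph{epoch}, and the numbers
\[
T_{k,l}:=T(1+2^{-4k-l}),\qquad k\geq1,\ l=0,1,2,3,
\]
\emph{levels}. They decrease in the lexicographic order of $(k,l)$. Since $J\geq2$,
\begin{equation}\label{eq:gap}
T_{k,l}\text{ differs from every other level by at least }T2^{-4k-4}\geq8\rho2^{-j_k}.
\end{equation}
For $j=j_k+b$ with $1\leq b\leq2J$, define
\[
t_j:=\begin{cases}
T_{k,0}&\text{if }b\leq L\text{ and }b\neq v_k,\\
T_{k,1}+2^{-j}\eps_k&\text{if }b=v_k,\\
T_{k,2}&\text{if }L<b\leq J,\\
T_{k,3}&\text{if }J<b<2J,\\
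T_{k,1}&\text{if }b=2J,
\end{cases}
\qquad
H_j:=\begin{cases}h^k_{b-L}&\text{if }L<b\leq J,\\ 1&\text{otherwise.}\end{cases}
\]
The \emph{level of $j$} is the level that appears in $t_j$. If $j'>j$ has a strictly lower level than $j$, then \eqref{eq:gap} gives
\begin{equation}\label{eq:order}
t_j-t_{j'}\geq\rho2^{-j}+\rho2^{-j'}.
\end{equation}
All $t_j$ lie in $[T,1.1T]$, so the points $x_j:=2^jt_j$ increase to infinity. Put
\[
g(x):=2^{x/(2\rho)}\ \text{ for }x\leq0,\qquad g:=1\ \text{ on }[0,x_1),\qquad g:=\Gamma^jH_j\ \text{ on }[x_j,x_{j+1}).
\]
Then $u$ is concave, strictly increasing and bounded above.

From now on $C\in B_R$, so $|\ell^b\cdot C|\leq\rho$. We can write
\begin{equation}\label{eq:weights}
S(C,\theta)=\sum_bW_b\,\mu^b\cdot C,\qquad\text{where }\ g(2^b\theta-\rho)\leq\Gamma^bW_b\leq g(2^b\theta+\rho).
\end{equation}
Finally, let $\theta_k:=2^{j_k}T_{k,1}$. Note that $x_{j_k+v_k}=2^{v_k}\theta_k+\eps_k$ and $x_{j_k+2J}=2^{2J}\theta_k$.

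\paragraph{Step 4: away from the points $\theta_k$.}
Let $C\in A\cap B_R$, and suppose that $|\theta-\theta_k|>\rho$ for all $k$. By \eqref{eq:guard} and \eqref{eq:weights}, $S(C,\theta)\geq0$ will follow once we show that
\begin{equation}\label{eq:covered}
W_v\leq2\max(W_0,W_{2J})\quad\text{for }1\leq v\leq L.
\end{equation}
If $2^v\theta+\rho<x_1$, then $g(2^v\theta+\rho)\leq2g(\theta-\rho)$, as one checks separately for $\theta\geq0$ and $\theta<0$. So $W_v\leq2W_0$.

Otherwise let $j$ be the largest index with $x_j\leq2^v\theta+\rho$. Then $W_v\leq2\Gamma^{j-v}$. Put $j':=j-v+2J$. It is enough to show that
\begin{equation}\label{eq:passed}
2^{2J}\theta-\rho\geq x_{j'},
\end{equation}
because then $W_{2J}\geq\Gamma^{j-v}$. By the choice of $j$, we have $2^{2J}\theta\geq2^{j'}(t_j-\rho2^{-j})$. So \eqref{eq:order} yields \eqref{eq:passed} whenever $j'$ has a strictly lower level than $j$.

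This is the case if $j'$ lies in a later epoch than $j$. Suppose that both lie in epoch $k$. Then $j=j_k+b$ with $b\leq v\leq L$, and $j'>j_k+J$. If $b<v$, the level of $j'$ is $T_{k,3}$, which is lower than that of $j$. If $b=v\neq v_k$, the level of $j$ is $T_{k,0}$ and that of $j'$ is $T_{k,1}$.

The only remaining case is $b=v=v_k$. There $x_j\leq2^v\theta+\rho$ gives $\theta\geq\theta_k-\rho$, and hence $\theta>\theta_k+\rho$ by assumption. As $x_{j'}=2^{2J}\theta_k$, inequality \eqref{eq:passed} holds again. This proves \eqref{eq:covered}.

\paragraph{Step 5: near $\theta_k$.}
Let $C\in B_R$ and $\theta=\theta_k+\tau$ with $|\tau|\leq\rho$. Write $v:=v_k$. The interval of integration for block $b$ in \eqref{eq:S} lies within $2^{b+1}\rho$ of $2^b\theta_k$. It therefore lies between $x_{j_k+b-1}$ and $x_{j_k+b+1}$, where $x_j:=0$ for $j\leq0$.

By \eqref{eq:gap}, it lies to the right of $x_{j_k+b}$ if $L<b\leq J$. It lies to the left of $x_{j_k+b}$ if $1\leq b\leq L$ and $b\neq v$, and also if $b=0$ and $k\geq2$. For $b\in\{v,2J\}$, the function $\Gamma^{-j_k-b}g$ equals $1/\Gamma$ to the left of $x_{j_k+b}$ and $1$ to the right. For $k\geq2$ we obtain, with $y^k$ as in \eqref{eq:split},
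\begin{equation}\label{eq:near}
\Gamma^{-j_k}S(C,\theta)=y^k\cdot C+\gamma c_vI_v+\gamma c_{2J}I_{2J},
\end{equation}
where, writing $x^+:=\max(x,0)$,
\[
I_v:=(2^v\tau-\eps_k)^+-(2^v\tau-\eps_k-\ell^v\cdot C)^+,\qquad I_{2J}:=(2^{2J}\tau)^+-(2^{2J}\tau-\ell^{2J}\cdot C)^+.
\]
For $k=1$ we have $W_0=1$ in place of $1/\Gamma$. This adds the term $\gamma\bar\mu\cdot C$ to \eqref{eq:near}, which is non-negative on $A$.

Let $C\in A\cap B_R$. Then $\ell^{2J}\cdot C\geq0$, so $I_{2J}=\min(2^{2J}\tau^+,\ell^{2J}\cdot C)$. If the second value is the minimum, then
\[
c_{2J}I_{2J}=\bar\mu\cdot C\geq|\mu^v\cdot C|\geq-c_vI_v,
\]
and \eqref{eq:near} is at least $y^k\cdot C\geq0$. If the first value is the minimum, we use $c_{2J}\geq c_v$ and
\[
I_v\geq\min(0,\ell^v\cdot C+\eps_k)-2^v\tau^+.
\]
By \eqref{eq:split}, the expression \eqref{eq:near} is then at least $\min(y^k\cdot C,\ z^k\cdot C+\alpha_k)\geq0$. Together with Step 4, this shows that $C\in A_\M$.

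Let $C\in B_R\setminus A$, and choose $k\geq2$ with $z^k\cdot C+\alpha_k<0$. At $\tau=0$ we have $I_{2J}\leq0$ and $I_v\leq\ell^v\cdot C+\eps_k$. Hence $\Gamma^{-j_k}S(C,\theta_k)\leq z^k\cdot C+\alpha_k<0$, and $C\notin A_\M$. \qed

\section{Appendix: Proof of Proposition~\ref{prop:entropy}}\label{app:entropy}

We use the following theorem of Bronshtein \cite{Bron}. The concave functions on a fixed cube in $\R^d$, with a fixed uniform bound and a fixed Lipschitz constant, can be covered by $\exp O(\eps^{-d/2})$ balls of radius $\eps$ in the supremum norm.

The valuation that we construct is a cone. Rescaling the argument of the utility functions, we may therefore assume that $R=1$. We may also assume that $u^m(0)=0$, and restrict \eqref{eq:scalar} to weights with $e\cdot w=1$.

\paragraph{Step 1: countably many classes of models.}
Let $\M$ be regular and $C\in B_1$. In the definition of $v_w(C)$, only those $X$ with $w\cdot U(C+X)\geq w\cdot U(C)$ matter. Some $w_m$ is at least $1/q$, and all criteria are bounded above. So for this $m$, the value $U_m(C+X)$ is bounded below. By regularity, $X\geq-ce$ for a constant $c$ that does not depend on $w$ or $C$.

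As there is no arbitrage, $\{X\in\K\mid X\geq-ce\}$ is a polytope. Let $X^1,\dots,X^l$ be its vertices. Then $v_w(C)$ is a maximum over their convex hull. There is an integer $k$ such that all $X^h(\omega)$ lie in $[-k,k]^d$. There is also an integer $k'$ such that, on $[-k-1,k+1]^d$, every $u^m$ is $k'$-Lipschitz and satisfies $u^m(x+te)\geq u^m(x)+t/k'$ for $t\geq0$. Sorting by $|\Omega|$, the factor, $q$, $l$, $k$ and $k'$, we obtain countably many classes that together contain all regular models.

\paragraph{Step 2: each class is small.}
Fix a class. Apply Bronshtein's theorem to the utility functions, and place a grid on the priors and the vertices. This divides the class into $\exp O(\eps^{-d/2})$ groups such that any two models $\M,\M'$ in one group satisfy $|v_w-v_w'|\leq\eps/(2k')$ on $B_1$ for all $w$. If $C$ and $C+\eps e$ lie in $B_1$, then $v_w(C+\eps e)\geq v_w(C)+\eps/k'$. By \eqref{eq:scalar}, for such $C$ and two models in one group,
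\begin{equation}\label{eq:stable}
C\in A_\M\quad\Longrightarrow\quad C+\eps e\in A_{\M'}.
\end{equation}

\paragraph{Step 3: diagonalization.}
Let $\mathbb B$ be the Euclidean unit ball of $e^\perp\subseteq\R^N$, and let $\mathbb S$ be its boundary, a sphere of dimension $N-2$. For a closed convex set $M$ with $\frac12\mathbb B\subseteq M\subseteq\mathbb B$, put
\[
A(M):=\Big\{C\ \Big|\ \Big(\frac eN+\frac z{2N}\Big)\cdot C\geq0\text{ for all }z\in M\Big\}.
\]
This is a strictly monotone valuation and a cone, and its dual cone has interior points. Assign pairwise disjoint open subsets of $\mathbb S$ to the classes, one to each.

Fix a class, and let $\eps<1/(16N)$ be small. Its open set contains at least $c'\eps^{-(N-2)/2}$ disjoint caps
\[
\{z\in\mathbb S\mid\xi^h\cdot z>1-8N\eps\},\qquad\xi^h\in\mathbb S,
\]
where $c'>0$ does not depend on $\eps$. Consider the claims
\[
C^h:=-\tfrac12\xi^h+\Big(\frac1{4N}-2\eps\Big)e.
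\]
Both $C^h$ and $C^h+\eps e$ lie in $B_1$. If $\xi^h\cdot z\leq1-8N\eps$ on $M$, then $C^h\in A(M)$. If $\xi^h\in M$, then $C^h+\eps e\notin A(M)$.

Say that a model \emph{realizes} a set $I$ of indices if $C^h\in A_\M$ for $h\in I$, and $C^h+\eps e\notin A_\M$ for $h\notin I$. By \eqref{eq:stable}, the models of one group realize at most one set $I$. There are at least $2^{c'\eps^{-(N-2)/2}}$ such sets, and $N-2>d$. So for small $\eps$, some $I$ is realized by no model of the class.

Fix such an $\eps$ and such an $I$ for every class. Let $M$ be the intersection of $\mathbb B$ with all the half-spaces $\{\xi^h\cdot z\leq1-8N\eps\}$, $h\in I$, taken over all classes. The caps are disjoint, so $\xi^h\in M$ whenever $h\notin I$. A regular model that represented $A(M)$ on $B_1$ would realize the set $I$ of its own class, which is impossible. \qed

\end{document}
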